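# The Exact Regret of Practical Efficient Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Implementations of efficient global optimization (EGO) add a nugget $\epsilon>0$ to the covariance matrix. This "practical EGO" was recently shown to be no-regret. We determine its regret exactly. Let the kernel be squared exponential (SE) or Matérn with $\nu>2$, and let the objective lie in its native space and have a unique, nondegenerate, interior minimizer in $\mathbb R^d$. Then the cumulative regret satisfies

$$R_T\sim \frac{d}{\sqrt{\pi(d+2)}}\,\sqrt{\epsilon T},$$

unless the minimizer itself is evaluated, in which case a second and larger explicit constant applies. The constants do not depend on the objective, the kernel, or the rule that refits the hyperparameters within fixed bounds. We also obtain the exact simple regret, and we treat boundary and multiple minimizers. For Matérn kernels we prove matching bounds $R_T\asymp\sqrt{\epsilon T}+\log^{d/(2\nu)}(T/\epsilon)$ uniformly over a wide range of nuggets, and deduce that $\epsilon=1/T$ is an order-optimal choice.

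## 1 Introduction

Efficient global optimization (EGO) [1] is a standard Bayesian method for the problem

$$\min_{x\in X} f(x),$$

where $X\subset\mathbb R^d$ is a box and $f$ is expensive but is evaluated without noise. It fits a Gaussian process (GP) to the data and evaluates $f$ where the expected improvement (EI) is largest. As the samples cluster, the covariance matrix becomes nearly singular, so software adds a small nugget $\epsilon$ to its diagonal. Following Wang et al. [2], we call the resulting algorithm *practical EGO*.

Most of the theory concerns $\epsilon=0$. Vazquez and Bect [3] proved convergence, and Bull [4] gave simple regret rates. Vazquez and Petit [5] obtained the optimal Matérn rate $T^{-\nu/d}$. The cumulative regret can nevertheless be linear, as shown by examples of Liu [6] and, as reported there, of the revised version of [2]. In contrast, the noise-free upper confidence bound (UCB) rule has nearly optimal cumulative regret [7].

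For $\epsilon>0$, Wang et al. [2] proved $R_T=O(T^{1/2}\log^{(d+2)/2}T)$ for the SE kernel and $R_T=\tilde O(T^{(\nu+d)/(2\nu+d)})$ for Matérn kernels. These bounds are uniform over a ball of the reproducing kernel Hilbert space (RKHS). They also asked how the nugget affects regret. Their answer describes how the upper bound varies with $\epsilon$, and they stress that the regret itself may behave differently.

Quadratic growth near the optimum has been used to sharpen the analysis of other algorithms [8, 9]. In noisy Bayesian settings it gives bounds of order $\sqrt T$ for UCB, up to logarithmic factors and under further conditions [10, 11]. Exact asymptotics are available in finite-dimensional models. Ryzhov [12] found the limiting allocation of EI among finitely many arms, and Fan, Tan and Wei [13] described the design matrix of linear UCB on a ball. We know of no exact regret constant for EGO in the literature.

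This leaves two questions. *What is the regret of practical EGO? Which nugget minimizes it?* We answer both for every fixed objective satisfying the standard second-order conditions of Section 3.1.

- First, suppose that $f$ has $J$ global minimizers, each on a $p$-dimensional face of $X$, with $p=d$ in the interior. Theorem 3.5 shows that
$$R_T\sim\kappa_p\sqrt{J\epsilon T},\qquad \min_{t\le T}f(x_t)-\min f\sim\frac{\kappa_p}{2}\sqrt{\frac{J\epsilon}{T}},\qquad \kappa_p=\frac{p}{\sqrt{\pi(p+2)}},$$
on every run that never evaluates a minimizer exactly. It also gives the constant for all other runs. The hyperparameters may be refitted at every step within fixed bounds, and EI may be maximized inexactly.
- Second, Theorem 4.1 bounds the regret from both sides, with constants independent of $\epsilon$. For Matérn kernels the smallest regret attainable by any nugget has order $\log^{d/(2\nu)}T$, and $\epsilon=1/T$ attains it.

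Section 2 gives the background. Section 3 derives the exact regret, and Section 4 studies the nugget. Section 5 evaluates the constants for standard test functions, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Background

### 2.1 Gaussian Process

Let $k$ be the SE or Matérn function on $\mathbb R^d$,

$$k(\xi)=e^{-|\xi|^2/2}\qquad\text{or}\qquad k(\xi)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\sqrt{2\nu}|\xi|)^\nu K_\nu(\sqrt{2\nu}|\xi|),$$

where $K_\nu$ is the modified Bessel function of the second kind. Given a variance $\theta_0$ and length scales $\theta_1,\dots,\theta_d$, put

$$k_\theta(x,x')=\theta_0\,k\big(\operatorname{diag}(\theta_1,\dots,\theta_d)^{-1}(x-x')\big).$$

Its RKHS on $X$ is $\mathcal H_\theta$, with norm $\|\cdot\|_\theta$. After samples $x_1,\dots,x_t$, the posterior mean and variance are

$$\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\epsilon I)^{-1}\mathbf f_t,\qquad 
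\sigma_t^2(x)=k_\theta(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\epsilon I)^{-1}\mathbf k_t(x).\tag{1}$$

Here $\mathbf K_t=[k_\theta(x_i,x_{i'})]$, $\mathbf k_t(x)=[k_\theta(x_i,x)]$, $\mathbf f_t=[f(x_i)]$, and $0<\epsilon\le1$.

### 2.2 Expected Improvement

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Define

$$\tau(z)=z\Phi(z)+\phi(z),\qquad \Psi(a,s)=\mathbb E(a+sZ)_+=s\,\tau(a/s).$$

The function $\Psi$ is positively homogeneous, with $\partial_a\Psi=\Phi(a/s)$ and $\partial_s\Psi=\phi(a/s)$. With the incumbent $f_t^+=\min_{i\le t}f(x_i)$, the acquisition function and its maximum are

$$EI_t(x)=\Psi\big(f_t^+-\mu_t(x),\sigma_t(x)\big),\qquad E_t=\max_{x\in X}EI_t(x).$$

**Algorithm 1 (Practical EGO).** Fix a hyperparameter set $\Theta$ and numbers $\alpha_t\in[\frac12,1]$ with $\alpha_t\to1$. Evaluate $f$ at any $T_0\ge1$ initial points. For $t=T_0,T_0+1,\dots$:

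1. Choose $\theta(t)\in\Theta$ by any rule, for example maximum likelihood, and form (1).
2. Choose any $x_{t+1}\in X$ with $EI_t(x_{t+1})\ge\alpha_tE_t$.
3. Evaluate $f(x_{t+1})$.

The algorithm of [2] has a single point in $\Theta$ and $\alpha_t=1$. A *run* is any sequence of choices allowed by Algorithm 1.

### 2.3 Additional Background

Let $\Delta(x)=f(x)-\min f$. The instantaneous, cumulative and simple regrets are

$$r_t=\Delta(x_t),\qquad R_T=\sum_{t\le T}r_t,\qquad m_T=\min_{t\le T}r_t.$$

We also write

$$\omega_t=\sqrt{\epsilon/t},\qquad L=\log(eT/\epsilon).$$

The notation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means $cb\le a\le Cb$. The positive constants $c,C$ may change from line to line. They depend only on $f,X,k,\nu,\Theta$ and $T_0$, and not on $\epsilon$, the time or the run.

## 3 Exact Regret

### 3.1 Assumptions and Preliminary Results

**Assumption 3.1.** The kernel is SE, or Matérn with $\nu>2$. The set $\Theta$ is a product of compact intervals in $(0,\infty)$, and $f\in\mathcal H_\theta$ for every $\theta\in\Theta$. For the SE kernel, $\nu$ denotes an arbitrary fixed number larger than $2$.

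This implies $f\in C^2(X)$. Call a coordinate of a point *free* if it lies strictly between its bounds.

**Assumption 3.2.** The function $f$ has finitely many global minimizers $x_1^*,\dots,x_J^*$, each with $p\ge1$ free coordinates. At each of them, the Hessian in the free coordinates is positive definite and the partial derivatives in the other coordinates are nonzero.

These are the usual second-order conditions with strict complementarity. Nothing is assumed about the other local minima. We partition $X$ into cells $X_1,\dots,X_J$ according to the nearest minimizer.

The first lemma shows that most of the regret is incurred at the scale $\omega_T$.

**Lemma 3.3.** Put $u_t=E_t+r_{t+1}$. For all $T>T_0$ and $M\ge1$,

$$\sum_{t=T_0}^{T-1}u_t\,\mathbf 1\{u_t>M\omega_T\}\le C\big(M^{-1/2}\sqrt{\epsilon T}+L^{d/(2\nu)}\big).\tag{2}$$

In particular, $\sum_{t=T_0}^{T-1}u_t\le C(\sqrt{\epsilon T}+L^{d/(2\nu)})$.

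The usual information gain argument loses logarithmic factors in the leading term. We avoid this loss by showing that $E_t$ controls the posterior variance of the gradient at a minimizer.

### 3.2 Instantaneous Regret

For the rest of this section, fix $\epsilon$ and a run. The next lemma reduces the algorithm to a scalar problem.

**Lemma 3.4.** The times $t\ge T_0$ can be divided into *regular* and *exceptional* times with the following properties.

(a) The exceptional times $t<T$ number $o(T)$, and their regrets $r_{t+1}$ sum to $o(\sqrt T)$. Only finitely many of them change the incumbent.

(b) Let $n_j(t)$ be the number of regular $s<t$ with $x_{s+1}\in X_j$, and let $R_j(t)$ be the sum of their regrets $r_{s+1}$. For large $t$ we have $n_j(t)\asymp t$, $R_j(t)\asymp\sqrt{\epsilon t}$ and $m_t\le C\omega_t$. At regular times, $r_{t+1}\le C\omega_t$.

(c) Define

$$\mathcal E_{j,t}(r)=\Psi\left(m_t-r,\ \sqrt{\frac{\epsilon}{n_j(t)}+\frac{\epsilon p\,r}{R_j(t)}}\right),\qquad \mathcal E^*_{j,t}=\max_{r\ge0}\mathcal E_{j,t}(r).\tag{3}$$

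If $t$ is regular and $x_{t+1}\in X_j$, then $\mathcal E_{j,t}(r_{t+1})\ge\max_{j'}\mathcal E^*_{j',t}-o(\omega_t)$.

**Proof sketch.** At distance of order $\sqrt{\omega_t}$ from a minimizer, the error of $\mu_t$ is negligible compared with $\sigma_t$. The variance $\sigma_t^2$ there is asymptotically that of linear regression with noise variance $\epsilon$, so the kernel drops out. Among points with the same value of $f$, EI prefers the largest variance. Two quadratic potentials show that this preference centers the design and makes it isotropic in the metric of the Hessian. The variance then depends only on the number of samples and their total regret, which gives (3).

The equalization of directions is analogous to that in sequential $D$-optimal design [14] and in linear UCB [13].

### 3.3 Cumulative Regret

Let $\zeta_p$ be the unique positive solution of $\zeta\,\Phi(-\zeta)/\phi(\zeta)=p/(2p+4)$, and put

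$$\kappa_p=\frac{p}{\sqrt{\pi(p+2)}},\qquad \kappa_p^\circ=\sqrt{2(p+2)}\,\zeta_p .$$

**Theorem 3.5.** Under Assumptions 3.1 and 3.2, for every $\epsilon\in(0,1]$, every run of practical EGO satisfies the following.

1. If no $x_t$ is a global minimizer, then
$$R_T\sim\kappa_p\sqrt{J\epsilon T},\qquad m_T\sim\frac{\kappa_p}{2}\sqrt{\frac{J\epsilon}{T}}.$$
2. If some $x_t$ is a global minimizer, then $R_T\sim\kappa_p^\circ\sqrt{J\epsilon T}$. Moreover $\kappa_p^\circ>\kappa_p$.

In both cases each cell $X_j$ receives a limiting fraction $1/J$ of the samples, and $r_t\sim R_t/(2t)$ outside a set of times of density zero.

**Proof sketch.** The constant can be found as follows. Let $J=1$ and suppose that $r_t\approx a\omega_t$. Then $R_t\approx2a\sqrt{\epsilon t}$, and (3) gives the standard deviation $\omega_t\sqrt{1+p/2}$ at the next sample. The incumbent lies at the same level as that sample, so the first argument of $\Psi$ vanishes. The first-order condition in $r$ becomes

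$$\Phi(0)=\phi(0)\,\frac{p}{4a\sqrt{1+p/2}},$$

which gives $2a=\kappa_p$.

The work lies in proving convergence to this state. The function (3) can have a competing maximum at $r=0$, and one sample there would reset the incumbent. We exclude this with the inequality $\tau(z)\tau(-z)<\phi(0)^2$ for $z\ne0$. We then study a planar recursion constrained by the running minimum, and show that its state changes by $o(1)$ between successive improvements.

**Remark 3.6 (Cost of the nugget).** In case 1 the samples settle on a slowly shrinking ellipsoid around each minimizer, and the best sample is asymptotically no better than a typical recent one. Uniform random search has simple regret of order $T^{-2/d}$ at a nondegenerate interior minimum. For $d\le3$ it therefore eventually beats practical EGO, for every fixed nugget. EGO with a fixed Matérn kernel and no nugget also does so when $\nu>d/2$, by [5].

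**Remark 3.7 (Evaluating a minimizer).** Placing a minimizer in the initial design increases the asymptotic cumulative regret. For $p=2$ the constant rises from $0.564$ to about $0.68$, because the lower incumbent moves the maximizer of EI outward.

## 4 Effect of the Nugget

Theorem 3.5 shows that, for fixed nuggets and long horizons, regret is proportional to $\sqrt\epsilon$. Choosing a nugget for a given budget requires estimates that are uniform in $\epsilon$.

**Theorem 4.1.** Under Assumptions 3.1 and 3.2 there are $c,C,T_1$ such that, for all $T\ge T_1$, all $\epsilon\in(0,1]$ and every run,

$$R_T\le C\left(\sqrt{\epsilon T}+\log^{d/(2\nu)}\frac{eT}{\epsilon}\right).\tag{4}$$

For Matérn kernels, also

$$R_T\ge c\left(\sqrt{\epsilon T}+\min\Big\{\log\frac{eT}{\epsilon},\ T^{1/(d+1)}\Big\}^{d/(2\nu)}\right).\tag{5}$$

The two bounds match whenever $\exp(-T^{1/(d+1)})\le\epsilon\le1$.

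The first term is the cost of sampling around the minimizers. The second is the cost of global exploration. A smaller nugget lowers EI near the minimizers, so distant points become competitive sooner.

**Remark 4.2 (Choice of the nugget).** For Matérn kernels, the best order of regret over all nuggets is $\log^{d/(2\nu)}T$. A budget-dependent choice $\epsilon_T$ attains it if and only if

$$\epsilon_T=O\big(T^{-1}\log^{d/\nu}T\big)\qquad\text{and}\qquad \log(1/\epsilon_T)=O(\log T).$$

Wang et al. [2] found that their upper bound is not monotone in $\epsilon$. Theorem 4.1 establishes such a trade-off for the regret itself and locates its optimum. For the SE kernel, (4) with $\epsilon=1/T$ gives $R_T=O(\log^\delta T)$ for every $\delta>0$.

## 5 Examples

The two-dimensional test functions below are used in [2]. They are smooth and have nondegenerate interior minimizers, so Theorem 3.5 applies with any Matérn kernel with $\nu>2$. The entries are computed from case 1 of the theorem and are not simulation results.

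| Function | $J$ | $\lim R_T/\sqrt{\epsilon T}$ |
|---|---|---|
| Rosenbrock | 1 | $\sqrt{1/\pi}\approx0.564$ |
| Six-hump camel | 2 | $\sqrt{2/\pi}\approx0.798$ |
| Branin | 3 | $\sqrt{3/\pi}\approx0.977$ |

For the budgets in [2], $\epsilon T$ is at most about $2$, so these limits should not be expected to describe those experiments.

## 6 Conclusions

We have determined the cumulative and simple regret of practical EGO to first order. They depend only on the nugget, the number of minimizers, the dimension of their faces, and whether a minimizer is ever evaluated exactly. For Matérn kernels we have also identified the order-optimal nuggets.

These results concern a fixed objective. Theorem 3.5 gives no rate of approach to the limit, and the constants in Theorem 4.1 can be very large when the RKHS norm is large. Degenerate minima and Matérn kernels with $\nu\le2$ are not covered.

## Appendix A. Background

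Let $I_j$ be the set of free coordinates of $x_j^*$, and let $A_j$ be the Hessian of $f$ at $x_j^*$ in these coordinates. For $x\in X_j$ put

$$y(x)=(A_j/2)^{1/2}(x-x_j^*)_{I_j}\in\mathbb R^p,\qquad w(x)=\sum_{i\notin I_j}|\partial_if(x_j^*)|\,|(x-x_j^*)_i|.$$

Every sufficiently small vector in $\mathbb R^p$ equals $y(x)$ for some $x\in X_j$ with $w(x)=0$. Taylor's theorem and compactness give

$$\Delta\asymp|y|^2+w\ \text{ on }X,\qquad \Delta=(1+o(1))(|y|^2+w)\ \text{ as }\Delta\to0.\tag{6}$$

Write $\nabla_y$ for the gradient in the coordinates $y$. For $g\in C^2(X)$ and $x\in X_j$,

$$|g(x)-g(x_j^*)-\nabla_yg(x_j^*)\cdot y(x)|\le C\|g\|_{C^2}\,\Delta(x).\tag{7}$$

**Lemma A.1.**

(a) The map $\theta\mapsto\|f\|_\theta$ is continuous on $\Theta$. We denote its maximum by $B$.

(b) There is a multiple $\bar k$ of the Matérn kernel of smoothness $\nu$ such that every $g\in\mathcal H_\theta$, $\theta\in\Theta$, has an extension to $\mathbb R^d$ with $\|g\|_{\bar k}\le\|g\|_\theta$. The union of the unit balls of the $\mathcal H_\theta$ is precompact in $C^2(X)$.

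(c) For each $j$ there is a vector $h=(h_0,\dots,h_p)$ of functions with $\sup_\theta\|h_i\|_\theta\le C$ and
$$|h(x)-\mathbf 1_{X_j}(x)\,(1,y(x))|\le C\Delta(x)\qquad(x\in X).$$

*Proof.* With a suitable Fourier normalization, $\|g\|_\theta^2$ is the infimum of $\int|\hat g|^2/\hat k_\theta$ over extensions of $g$ to $\mathbb R^d$ [4, Lemmas 1 and 2]. Let $\bar\theta$ be the upper corner of $\Theta$. For both kernel families,

$$c\,\hat k_{\bar\theta}(\xi)\le\hat k_\theta(\xi)\le C(1+|\xi|^2)^{-\nu-d/2}.$$

The upper bound proves (b), because $H^{\nu+d/2}$ embeds in $C^{2,\alpha}$ for some $\alpha>0$.

For Matérn kernels, $\hat k_{\theta'}/\hat k_\theta\to1$ uniformly as $\theta'\to\theta$, which proves (a). For the SE kernel the extension is analytic and hence unique, and (a) follows by dominated convergence.

Since $\hat k_{\bar\theta}>0$, values and first derivatives at distinct points are linearly independent functionals on $\mathcal H_{\bar\theta}$. We can therefore prescribe them at all the minimizers. Then (7) gives (c). ∎

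On $\mathcal H_{\theta(t)}$ define

$$\|g\|_t^2=\|g\|_{\theta(t)}^2+\epsilon^{-1}\sum_{i\le t}g(x_i)^2,\qquad \mathcal G_t=\{g:\|g\|_t\le1\}.$$

**Lemma A.2.** We have $\sigma_t(x)=\max_{g\in\mathcal G_t}g(x)>0$ and $|f-\mu_t|\le\eta_t\sigma_t$, where $\eta_t=\sup_{g\in\mathcal G_t}\langle f,g\rangle_{\theta(t)}\le B$.

*Proof.* The mean $\mu_t$ minimizes $\|g\|^2_{\theta(t)}+\epsilon^{-1}\sum_{i\le t}(g-f)(x_i)^2$. Its normal equation is $\langle f-\mu_t,g\rangle_t=\langle f,g\rangle_{\theta(t)}$ for all $g$, so $\|f-\mu_t\|_t=\eta_t$. The same identity with $k_{\theta(t)}(\cdot,x)$ in place of $f$ shows that the posterior covariance is the reproducing kernel of $\|\cdot\|_t$. Both claims follow. ∎

We also use the Bramble–Hilbert lemma [15], combined with the Sobolev embedding, in the following form. For a cube of side $a\le C$ there is a linear map $\Pi$ from $H^{\nu+d/2}(\mathbb R^d)$ to polynomials of degree less than $\nu+d/2$ such that, on the cube,

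$$|g-\Pi g|\le Ca^\nu\|g\|_{\bar k}.\tag{8}$$

## Appendix B. Preliminary Results

Write $s_t=\sigma_t(x_{t+1})$. Parts (b) and (c) of the next lemma are versions of inequalities in [2, 4].

**Lemma B.1.** For $t\ge T_0$ and $x\in X$:

(a) $E_t\ge\sigma_t(x)\,\tau(-B-\Delta(x)/\sigma_t(x))$, and $\sigma_t(x)\le\Delta(x)+CE_t$.

(b) $m_t+\omega_t\le CE_t$.

(c) $E_t\le C(m_t-m_{t+1}+s_t)$. In particular, $u_t\le C$.

(d) $|\nabla_yg(x_j^*)|^2\le CE_t$ for all $g\in\mathcal G_t$ and all $j$.

*Proof.* By Lemma A.2, $f_t^+-\mu_t(x)$ differs from $m_t-\Delta(x)$ by at most $B\sigma_t(x)$.

(a) The first inequality follows from $m_t\ge0$. If $\sigma_t(x)\ge\Delta(x)$, it gives $E_t\ge\tau(-B-1)\sigma_t(x)$.

(b) Let $\sigma=\sigma_t(x_1^*)$. Restricting the expectation to $\{Z\ge B\}$ gives
$$E_t\ge\mathbb E\big(m_t+\sigma(Z-B)\big)_+\ge\Phi(-B)m_t+\tau(-B)\sigma.$$
Also $\sigma\ge1/\|h_0\|_t\ge c(1+t/\epsilon)^{-1/2}\ge c\omega_t$.

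(c) Since $\Psi(a,s)\le a_++s$, we have $E_t/2\le(m_t-r_{t+1})_++(B+1)s_t$. The first term on the right equals $m_t-m_{t+1}$.

(d) The vector $\xi=\nabla_yg(x_j^*)$ is bounded by Lemma A.1(b). For a small constant $\gamma$, take $x\in X_j$ with $y(x)=\gamma\xi$ and $w(x)=0$. By (6), (7) and part (a),
$$\gamma|\xi|^2\le\sigma_t(x)+\sigma_t(x_j^*)+C\Delta(x)\le CE_t+C\gamma^2|\xi|^2.$$
Choose $\gamma$ with $C\gamma\le1/2$. ∎

**Lemma B.2.** Suppose that $E_t\ge\underline E>0$ for $T_0\le t<T$. Let $u>0$ and $\beta=(1+\log_+(u/\underline E))^{1/2}$. The number of $t\in[T_0,T)$ with $u<u_t\le2u$ is at most

$$C\big(\epsilon\beta^{d+2}u^{-2}+\beta^{d/\nu}+\log(e+1/u)\big).$$

*Proof.* We may assume $u\le C$. At the times being counted, Lemma B.1 gives $s_t\le Cu$ and $m_t\le Cu$.

Let $z=(f_t^+-\mu_t(x_{t+1}))/s_t$. As in [2, 16], a lower bound on EI bounds $z$ from below. If $z<0$, then $\underline E/2\le s_t\tau(z)\le Cu\,\phi(z)$, so $z\ge-C\beta$. Hence $r_{t+1}\le m_t+C\beta s_t$ in all cases. Lemma B.1(b,c) now yields

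$$u<u_t\le C(m_t-m_{t+1})+C\beta s_t.$$

Since $m_t$ is nonincreasing and is at most $Cu$ at the counted times, at most $C$ of them have $m_t-m_{t+1}\ge cu$. All the others satisfy $s_t\ge\chi:=cu/\beta$.

By (6), their samples lie in $J$ boxes contained in $X$. The $j$th box contains $x_j^*$, and its sides are at most $C\sqrt u$ in the free coordinates and $Cu$ in the others. Let $n$ be the number of these samples in one box.

*Case 1: $\chi^2\le\epsilon$.* At a counted time $E_t\le2u$. By Lemma B.1(d) and the $C^2$ bound, the partial derivatives of any $g\in\mathcal G_t$ on the box are at most $C\sqrt u$ in the free coordinates and at most $C$ in the others. We can therefore fix a partition of the box into at most $(C\beta)^d$ pieces on which every such $g$ oscillates by at most $\chi/2$.

Choose $g\in\mathcal G_t$ with $g(x_{t+1})\ge\chi$. Then $g\ge\chi/2$ on the piece containing $x_{t+1}$. Since $\sum_{i\le t}g(x_i)^2\le\epsilon$, that piece contains at most $4\epsilon/\chi^2$ earlier samples. Thus

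$$n\le(C\beta)^d(1+4\epsilon/\chi^2)\le C\epsilon\beta^{d+2}u^{-2}.$$

*Case 2: $\chi^2>\epsilon$.* We use an auxiliary nugget, as in [7], and a local determinant bound, as in [10, 11]. Consider the GP with kernel $\bar k$ and nugget $\chi^2$, observed only at these $n$ points in their original order. By Lemmas A.1(b) and A.2, its variance at each point, given the preceding ones, is at least $\chi^2$. Its kernel matrix $\mathbf K$ therefore satisfies $\det(I+\mathbf K/\chi^2)\ge2^n$.

The points lie in a cube of side $C\sqrt u$. Split it into $N^d$ subcubes and apply (8). The operator that evaluates a function at the $n$ points is then within squared Hilbert–Schmidt distance $Cnu^\nu N^{-2\nu}$ of an operator of rank at most $CN^d$. Hence the $i$th largest eigenvalue of $\mathbf K$ is at most $Cnu^\nu i^{-1-2\nu/d}$ for $i\ge C$. All eigenvalues are at most $Cn$. Comparing the sum with an integral gives

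$$n\log2\le C\log(1+Cn/\chi^2)+C(nu^\nu/\chi^2)^{d/(2\nu+d)}.$$

It follows that $n\le C\log(e+1/\chi)+C(u^\nu/\chi^2)^{d/(2\nu)}$. Since $\nu>2$ and $u\le C$, this is at most $C\log(e+1/u)+C\beta^{d/\nu}$. ∎

**Proof of Lemma 3.3.** By Lemma B.1(b) we may take $\underline E=c\omega_T$. Apply Lemma B.2 at the levels $u=2^i\omega_T\le C$ with $i\ge0$. There $\beta^2\le C(1+i)\le CL$, and the contribution of level $i$ to $\sum u_t$ is at most

$$C2^{-i}(1+i)^{1+d/2}\sqrt{\epsilon T}+Cu\big(L^{d/(2\nu)}+\log(e+1/u)\big).$$

Summing over $i\ge\lfloor\log_2M\rfloor$ proves (2). The times with $u_t\le\omega_T$ contribute at most $T\omega_T=\sqrt{\epsilon T}$. ∎

## Appendix C. Instantaneous Regret Proof

Fix $\epsilon$ and a run. Lemma 3.3 gives $R_t\le C\sqrt{\epsilon t}$ for large $t$. For every sequence $M_t\to\infty$ it also gives

$$\sum_{i\le t}r_i\mathbf 1\{r_i>M_t\omega_t\}=o(\sqrt t).\tag{9}$$

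Taking $M_t=t^{1/4}$, we obtain $\sum_{i\le t}r_i^2=o(\sqrt t)$.

**Lemma C.1.** Both $\delta_t:=\sup_{g\in\mathcal G_t}\|g\|_{C^2}$ and $\eta_t$ tend to zero.

*Proof.* The members of the sets $\mathcal G_t$ are uniformly Lipschitz. Given $\chi>0$, partition $X$ into finitely many pieces on which they oscillate by at most $\chi/2$. As in Case 1 of Lemma B.2, only finitely many times have $s_t\ge\chi$. Thus $s_t\to0$, and $E_t\to0$ by Lemma B.1(c).

As in [3], vanishing EI forces vanishing variance: the first inequality of Lemma B.1(a) gives $\sup_x\sigma_t(x)\to0$. Precompactness in $C^2(X)$ then gives $\delta_t\to0$.

Let $\gamma>0$. For each $\theta$ there is a finite combination with $\|f-\sum_ia_ik_\theta(\cdot,\xi_i)\|_\theta<\gamma$. Expanding the square and using Lemma A.1(a) shows that the same $a_i,\xi_i$ work in a neighborhood of $\theta$. By compactness there is $C_\gamma$ such that

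$$\langle f,g\rangle_\theta\le\gamma\|g\|_\theta+C_\gamma\|g\|_\infty$$

for all $\theta\in\Theta$ and $g\in\mathcal H_\theta$. Hence $\limsup\eta_t\le\gamma$. ∎

Define the rescaled features and their Gram matrix by

$$\psi_t^j(x)=\mathbf 1_{X_j}(x)\big(1,\ y(x)/\sqrt{\omega_t}\big),\qquad G_t^j=\frac1t\sum_{i\le t}\psi_t^j(x_i)\psi_t^j(x_i)^\top .$$

**Lemma C.2.** For large $t$ we have $m_t\le C\omega_t$ and $cI\preceq G_t^j\preceq CI$. For every $M$, uniformly over $x\in X_j$ with $\Delta(x)\le M\omega_t$,

$$\sigma_t(x)/\omega_t=\big(\psi_t^j(x)^\top(G_t^j)^{-1}\psi_t^j(x)\big)^{1/2}+o(1).\tag{10}$$

*Proof.* We omit the superscript $j$. The bound $G_t\preceq CI$ follows from (6) and $R_t\le Ct\omega_t$.

For a unit vector $a=(a_0,\dots,a_p)$ put $g_{a,t}=\omega_ta_0h_0+\sqrt{\omega_t}\sum_{i\ge1}a_ih_i$. By Lemma A.1(c),

$$\|g_{a,t}\|_{\theta(t)}\le C\sqrt{\omega_t},\qquad |g_{a,t}(x)/\omega_t-a\cdot\psi_t(x)|\le C\Delta(x)/\sqrt{\omega_t}.\tag{11}$$

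Since $\epsilon=t\omega_t^2$ and $\sum_{i\le t}r_i^2=o(t\omega_t)$, it follows that, uniformly in $a$,

$$\|g_{a,t}\|_t=(a^\top G_ta)^{1/2}+o(1).\tag{12}$$

By Lemma 3.3, for large $t$ there is $s\in[t/2,t)$ with $E_s\le C\omega_s$. Hence $m_t\le m_s\le C\omega_t$. For each unit vector $a$, choose $x\in X_j$ with $w(x)=0$, $|y(x)|^2\le\omega_s$ and $|a\cdot\psi_s(x)|\ge1$. By (11) and Lemma B.1(a),

$$1-o(1)\le|g_{a,s}(x)|/\omega_s\le\|g_{a,s}\|_s\,\sigma_s(x)/\omega_s\le C\|g_{a,s}\|_s.$$

Thus $G_s\succeq cI$. Since $G_t\succeq\frac12DG_sD$ for a diagonal matrix $D\succeq I$, also $G_t\succeq cI$.

Taking $a$ parallel to $G_t^{-1}\psi_t(x)$ in (11) and (12) proves the lower bound in (10).

For the upper bound, let $g\in\mathcal G_t$ and put $a=(g(x_j^*)/\omega_t,\ \nabla_yg(x_j^*)/\sqrt{\omega_t})$. By (7), on $X_j$,

$$|g(x)/\omega_t-a\cdot\psi_t(x)|\le C\delta_t\Delta(x)/\omega_t.\tag{13}$$

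Form $G_t'$ from $G_t$ by omitting the samples with $r_i>\delta_t^{-1/2}\omega_t$. By (6) and (9), $G_t-G_t'\to0$. Since $t^{-1}\sum_{i\le t}(g(x_i)/\omega_t)^2\le1$, (13) gives $(a^\top G_t'a)^{1/2}\le1+C\sqrt{\delta_t}$. As $G_t\succeq cI$, we get $a^\top G_ta\le1+o(1)$ uniformly in $g$. The Cauchy–Schwarz inequality and (13) finish the proof. ∎

**Proof of Lemma 3.4.**

*Step 1: the limiting problem.* Put $Y_t=y(x_{t+1})/\sqrt{\omega_t}$ and $W_t=w(x_{t+1})/\omega_t$. Take any sequence of times along which $r_{t+1}/\omega_t$ is bounded. Pass to a subsequence on which $x_{t+1}$ lies in a fixed cell $X_j$ and

$$(Y_t,\ W_t,\ m_t/\omega_t,\ G_t^1,\dots,G_t^J)\to(Y,W,q,G^1,\dots,G^J).$$

Define

$$\mathcal A_{j'}(Y',W')=\Psi\Big(q-|Y'|^2-W',\ \big[(1,Y')^\top(G^{j'})^{-1}(1,Y')\big]^{1/2}\Big).$$

By (6), (10) and $\eta_t\to0$, we have $EI_t(x_{t+1})/\omega_t\to\mathcal A_j(Y,W)$. In the same way, every value $\mathcal A_{j'}(Y',0)$ is a limit of $EI_t/\omega_t$ at feasible points. Since $\alpha_t\to1$, we obtain $\mathcal A_j(Y,W)\ge\mathcal A_{j'}(Y',0)$ for all $j'$ and $Y'$. The function $\Psi$ is strictly increasing in each argument. Therefore

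$$W=0,\qquad (j,Y)\ \text{maximizes}\ (j',Y')\mapsto\mathcal A_{j'}(Y',0).\tag{14}$$

*Step 2: regular times.* Under the bounds of Lemma C.2, $\mathcal A_{j'}(0,0)\ge c$, while $\mathcal A_{j'}(Y',0)\to0$ uniformly as $|Y'|\to\infty$. So all maximizers in (14) satisfy $|Y|^2\le M_0$ for a constant $M_0$.

Call $t$ regular if $r_{t+1}\le(M_0+1)\omega_t$. By Step 1, $r_{t+1}/\omega_t\to\infty$ along exceptional times, so only finitely many of them have $r_{t+1}<m_t$. Applying (2) with arbitrarily large $M$ shows that their total regret before $T$ is $o(\sqrt T)$. Each costs at least $\omega_T$, so there are $o(T)$ of them. This proves (a).

*Step 3: centering.* Fix $j$. Put $y_i=\mathbf 1_{X_j}(x_i)y(x_i)$ and write

$$G_t^j=\begin{pmatrix}\varpi_t&b_t^\top\\ b_t&S_t\end{pmatrix},\qquad b_t=\frac{\Xi_t}{t\sqrt{\omega_t}},\qquad \Xi_t=\sum_{i\le t}y_i,\qquad S_t=\frac{1}{t\omega_t}\sum_{i\le t}y_iy_i^\top .$$

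For a limiting matrix $G^j$ with blocks $\varpi,b,S$,

$$(1,Y)^\top(G^j)^{-1}(1,Y)=\varpi^{-1}+(Y-b/\varpi)^\top(S-bb^\top/\varpi)^{-1}(Y-b/\varpi).$$

Work in an orthonormal eigenbasis of $S-bb^\top/\varpi$. If some coordinate of $Y$ has a positive product with the same coordinate of $b$, reversing its sign preserves $|Y|$ and strictly increases the variance. Thus (14) implies $b\cdot Y\le0$. It follows that $b_t\cdot Y_t\le o(1)$ along regular steps into $X_j$.

Now sum the identity $|\Xi_{t+1}|^2-|\Xi_t|^2=2\Xi_t\cdot y_{t+1}+|y_{t+1}|^2$ over $T_0\le t<T$.

- At regular steps into $X_j$, $\Xi_t\cdot y_{t+1}=\sqrt{\epsilon t}\,b_t\cdot Y_t$. These terms sum to at most $o(T^{3/2})$.
- Over exceptional times, $\sum|y_{t+1}|=o(T^{3/4})$ by (a) and the Cauchy–Schwarz inequality, while $|\Xi_t|=O(T^{3/4})$.
- The squared terms sum to $O(\sqrt T)$.

Hence $|\Xi_T|^2=o(T^{3/2})$, which means $b_T\to0$.

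*Step 4: isotropy.* Since now $b=0$, a maximizer $Y$ in (14) is zero or an eigenvector of $S$ for its smallest eigenvalue. So $Y^\top S^\circ Y\le0$, where $S^\circ=S-p^{-1}(\operatorname{tr}S)I$. Put $\Sigma_t=t\omega_tS_t^\circ$. In the Frobenius norm,

$$\|\Sigma_{t+1}\|^2-\|\Sigma_t\|^2\le2y_{t+1}^\top\Sigma_ty_{t+1}+|y_{t+1}|^4.$$

At regular steps into $X_j$, the first term on the right equals $2\epsilon Y_t^\top S_t^\circ Y_t\le o(1)$. Over exceptional times it sums to at most $O(\sqrt T)\cdot o(\sqrt T)$. The last term sums to $O(\sqrt T)$. Thus $\|\Sigma_T\|^2=o(T)$, which means $S_T^\circ\to0$.

*Step 5: conclusion.* By (6) and (14), $r_{t+1}=|y(x_{t+1})|^2+o(\omega_t)$ at regular times. Together with (a) and Steps 3 and 4, this gives

$$G_t^j=\operatorname{diag}\Big(\frac{n_j(t)}{t},\ \frac{R_j(t)}{p\sqrt{\epsilon t}}\,I\Big)+o(1).$$

Lemma C.2 now gives (b). Substituting this matrix into (14), with $r=\omega_t|Y'|^2$, gives (c). ∎

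## Appendix D. Cumulative Regret Proof

We first solve the scalar problem. Put

$$P_0=\phi(0)^2=\frac1{2\pi},\qquad F_P(\ell)=\Psi(P-\ell^2,\ell),\qquad \lambda(z)=\frac{\phi(z)}{\Phi(z)},\qquad Q(z)=\frac{\lambda(z)(\lambda(z)+2z)}{4}.$$

**Lemma D.1.**

(a) If $0<P\le P_0$, then $F_P$ has a unique maximizer on $(0,\infty)$. It equals $\ell(P)=\lambda(z)/2$, where $z$ is the unique nonpositive solution of $Q(z)=P$. The function $\ell(P)$ is $C^1$ and strictly decreasing on $(0,P_0]$, and $\ell(P_0)^2=P_0$.

(b) If $P\ge P_0$, then $F_P$ is strictly decreasing on $[\sqrt{P_0},\infty)$.

*Proof.* We have $\lambda+z=\tau/\Phi>0$ and $\lambda'=-\lambda(\lambda+z)<0$. Moreover,

$$(\lambda+z)'=1-\lambda(\lambda+z)=\operatorname{Var}(Z\mid Z\le z)>0.$$

Since $(\log\tau)'=1/(\lambda+z)$, the function $\tau$ is strictly log-concave. For $z\le0$ we have $\lambda+z\le\lambda(0)=\sqrt{2/\pi}<1$. Hence $Q'=\frac12\lambda(1-(\lambda+z)^2)>0$ on $(-\infty,0]$. Also $Q(0)=P_0$.

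Write $z=P/\ell-\ell$. Then $F_P'(\ell)=\phi(z)-2\ell\Phi(z)$, so a critical point satisfies

$$\ell=\lambda(z)/2,\qquad P=Q(z).\tag{15}$$

A critical point with $\ell>\sqrt{P_0}=\lambda(0)/2$ has $z<0$, and hence $P<P_0$. Since $F_P$ is positive and vanishes at infinity, this proves (b).

Now let $P\le P_0$ and $\ell<\sqrt P$, so that $z>0$. Log-concavity gives $\tau(z)\tau(-z)<P_0$, and $\tau(z)-\tau(-z)=z$. With $a=\sqrt{P_0P}/\ell$,

$$\tau(z)-\frac{P_0}{\tau(z)}<z\le z\sqrt{P_0/P}=a-\frac{P_0}{a}.$$

Therefore $\tau(z)<a$, that is, $F_P(\ell)<\sqrt{P_0P}=F_P(\sqrt P)$. The maximum is thus attained at a critical point with $z\le0$. Part (a) follows from (15) and $Q'>0$. ∎

Define $\Lambda^*(P)=\ell(\min\{P,P_0\})^2$. This function is locally Lipschitz, nonincreasing and at least $P_0$.

We will repeatedly use the following elementary *drift principle*. Let $(v_n)$ be bounded, with increments tending to zero. If $v_{n+1}-v_n\le-\delta/n$ for some $\delta>0$ whenever $n$ is large and $v_n\ge b$, then $\limsup v_n\le b$. This holds because $\sum1/n=\infty$. The symmetric statement holds for the lower limit.

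**Proof of Theorem 3.5.** Below, a *step into $X_j$* is a regular time $t$ with $x_{t+1}\in X_j$. We consider only times after the last exceptional change of the incumbent.

*Step 1: change of variables.* Suppressing $t$, put

$$v_j=\frac{R_j^2}{p^2\epsilon n_j},\qquad P_j=v_j+\frac{R_jm_t}{p\epsilon}.$$

At a step into $X_j$, put also $\Lambda_t=v_j+R_jr_{t+1}/(p\epsilon)$. By Lemma 3.4(b), these quantities eventually lie in a compact subset of $(0,\infty)$. Homogeneity of $\Psi$ gives

$$\mathcal E_{j,t}(r)=\frac{p\epsilon}{R_j}F_{P_j}(\ell),\qquad \ell^2=v_j+\frac{R_jr}{p\epsilon}.\tag{16}$$

Let $(v,P,\Lambda)$ be a limit point of $(v_j,P_j,\Lambda_t)$ along steps into $X_j$. Then $v\le P$, and by Lemma 3.4(c), $\sqrt\Lambda$ maximizes $F_P$ on $[\sqrt v,\infty)$. Lemma D.1 gives

$$\Lambda=\Lambda^*(P)\ \text{ if }P\le P_0,\qquad \Lambda\le\max\{v,P_0\}\ \text{ if }P>P_0.\tag{17}$$

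At a step into $X_j$, omit the indices and write $\tilde P=\min\{P,\Lambda\}$. The step replaces $n$ by $n+1$ and multiplies $R$ by $1+(\Lambda-v)/(pnv)$. The new values are therefore

$$\begin{aligned}
v'&=v+\frac1n\Big[\frac2p(\Lambda-v)-v\Big]+O(n^{-2}),\\
P'&=\tilde P+\frac1n\Big[\frac{(\Lambda-v)(\tilde P+v)}{pv}-v\Big]+O(n^{-2}).
\end{aligned}\tag{18}$$

Call $t$ a *record* if $r_{t+1}<m_t$. At times that are not steps into $X_j$, the value $v_j$ is unchanged. So is $P_j$, except that it decreases at a record.

*Step 2: the constraint $P\le P_0$.* By (17), $\Lambda_t\le\max\{v_j,\Lambda^*(v_j)\}+o(1)$. Since $\Lambda^*(P_0)=P_0$, there is $\delta>0$ such that the first bracket in (18) is eventually at most $-P_0/2$ whenever $v_j\ge P_0-\delta$. Thus $\limsup v_j<P_0$.

Now (17) gives $\tilde P\le P_0+o(1)$, and (18) gives $\limsup P_j\le P_0$. Applying (17) again, we get $\Lambda_t=\Lambda^*(P_j)+o(1)$ and $\tilde P=P_j+o(1)$. So (18) becomes

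$$v'=v+\frac{U(v,P)+o(1)}{n},\qquad P'\le P+\frac{V(v,P)+o(1)}{n},\tag{19}$$

with equality in the second relation unless the step is a record. Here

$$U(v,P)=\frac2p(\Lambda^*(P)-v)-v,\qquad V(v,P)=\frac{(\Lambda^*(P)-v)(P+v)}{pv}-v.$$

On the line $P=P_0$,

$$U(v,P_0)=\Big(1+\frac2p\Big)(v_*-v),\qquad V(v,P_0)=\frac{p+1}{pv}\,(v_\dagger^2-v^2),\tag{20}$$

where

$$v_*=\frac{P_0}{1+p/2}=\frac1{\pi(p+2)}\ <\ v_\dagger=\frac{P_0}{\sqrt{p+1}}.$$

*Step 3: a minimizer is evaluated.* In this case $m_t=0$ and $P_j=v_j$ eventually. The function $U(v,v)$ is strictly decreasing, positive near $0$ and negative at $P_0$. By the drift principle, every $v_j$ tends to its unique zero $v^\circ<P_0$.

The equation for $v^\circ$ is $\Lambda^*(v^\circ)=(1+p/2)v^\circ$. Since $\Lambda^*(v^\circ)>P_0$, we have $v^\circ>v_*$. Writing $v^\circ=Q(-\zeta)$, the equation becomes $p\lambda(-\zeta)=2(p+2)\zeta$. Conversely, any positive solution of this last equation has $Q(-\zeta)=\lambda(-\zeta)^2/(2p+4)>0$ and gives a zero of $U(v,v)$. So $\zeta_p$ is well defined, and $p\sqrt{v^\circ}=\kappa_p^\circ>\kappa_p$.

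By (16), the products $R_j\mathcal E^*_{j,t}$ tend to a common positive limit. Lemma 3.4(c) then shows that a step goes into $X_j$ only when $R_j\le(1+o(1))\min_iR_i$. Applying this to the last step into each cell gives $R_j/R_i\to1$ for all $i,j$.

In Steps 4–6 we assume instead that $m_t>0$ for all $t$. There are then infinitely many records, since $m_t\to0$.

*Step 4: the state at a record.* At a record in $X_i$ we have $P_0-o(1)\le\Lambda_t<P_i\le P_0+o(1)$. Hence $P_i\to P_0$ both just before and just after such records. Since $\limsup v_i<P_0$, this implies $m_{t+1}/m_t\to1$.

We claim that $v_i\le v_\dagger+o(1)$ at these records. Otherwise $v_i\to v>v_\dagger$ along a subsequence. By (20), $V\le-2\delta<0$ on a neighborhood of $(v,P_0)$.

Let $n$ be the value of $n_i$ at the record, and consider the earlier steps into $X_i$ with $n_i\in[\gamma n,n]$, where $\gamma<1$ is fixed and close to $1$. Their states lie in this neighborhood. Indeed, (19) bounds the change of $v_i$ and the increase of $P_i$ by $C\log(1/\gamma)+o(1)$, and $P_i\le P_0+o(1)$ throughout. Summing (19) over these steps gives $P_i\le P_0-\delta\log(1/\gamma)+o(1)$ at the record, a contradiction.

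*Step 5: the state between records.* Let $N<N'$ be consecutive records, with $N$ a step into $X_i$. We first show that $n_i(N')/n_i(N)\to1$.

Suppose that the ratio exceeds some $\gamma>1$ along a subsequence. Strictly between the two records, (19) holds with equality. Interpolate $(v_i,P_i)$ linearly as a function of $s=\log(n_i/n_i(N+1))$. These paths are uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges on $[0,\frac12\log\gamma]$ to a solution of

$$\dot v=U(v,P),\qquad\dot P=V(v,P),$$

with $P(s)\le P_0$, $P(0)=P_0$ and $v(0)\le v_\dagger$.

Necessarily $\dot P(0)\le0$. By (20), this forces $v(0)=v_\dagger$ and $\dot P(0)=0$. Since $v_\dagger>v_*$, we then have $\dot v(0)<0$. As $V$ is locally Lipschitz and $P(s)-P_0=o(s)$,

$$\dot P(s)=\partial_vV(v_\dagger,P_0)\,\dot v(0)\,s+o(s).$$

Both factors multiplying $s$ are negative. So $P(s)>P_0$ for small $s>0$, a contradiction.

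Thus $n_i$, $R_i$ and $m_t$ change by factors $1+o(1)$ on $[N,N']$, and $N'\le CN$. If $t\in(N,N']$ is a step into another cell $X_j$, Lemma 3.4(c) at times $t$ and $N$ gives

$$\mathcal E^*_{j,t}\ge\mathcal E^*_{i,t}-o(\omega_N)\ge\mathcal E^*_{i,N}-o(\omega_N)\ge\mathcal E^*_{j,N}-o(\omega_N).\tag{21}$$

Suppose that $n_j(t)\ge\gamma n_j(N)$ for a fixed $\gamma>1$. Evaluate (3) at a maximizer $r=O(\omega_N)$ of $\mathcal E_{j,t}$. At time $N$ the first argument of $\Psi$ is at least as large as at time $t$, and the second is larger by a fixed multiple of $\omega_N$. Since $\partial_s\Psi$ is bounded below on this range, (21) fails for large $N$.

Hence $n_j(N')/n_j(N)\to1$ for every $j$. In particular, every $v_j$ and $P_j$ changes by $o(1)$ on $[N,N']$.

*Step 6: convergence.* By (16),

$$\frac{m_t}{\mathcal E^*_{j,t}}=\frac{P_j-v_j}{\max_{\ell\ge\sqrt{v_j}}F_{P_j}(\ell)}.$$

The denominator is at least $F_{P_j}(\sqrt{P_j})=\sqrt{P_0P_j}\ge P_j-o(1)$, and it tends to $P_0$ when $P_j\to P_0$. At a record in $X_i$, Lemma 3.4(c) therefore gives, for every $j$,

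$$1-\frac{v_i}{P_0}\le1-\frac{v_j}{P_j}+o(1).$$

Put $\bar v=\limsup_t\max_jv_j$. By Step 5, at all large times,

$$P_j\ge P_0v_j/\bar v-o(1).\tag{22}$$

Suppose that $\bar v>v_*$. When $v_j$ is near $\bar v$, (22) places $P_j$ near $P_0$, so $U(v_j,P_j)$ is negative and bounded away from zero. The drift principle gives $\limsup v_j<\bar v$ for every $j$, which is impossible. Hence $\bar v\le v_*$.

On the other hand, $U(v,P)\ge U(v,P_0)$, so $\liminf v_j\ge v_*$. Thus $v_j\to v_*$, and (22) gives $P_j\to P_0$. It follows that

$$\frac{R_jm_t}{p\epsilon}\to P_0-v_*=\frac{pv_*}{2}.\tag{23}$$

In particular, $R_j/R_i\to1$ in this case too.

*Step 7: the constants.* Let $v_\infty$ be $v_*$ or $v^\circ$, according to the case. Since $v_j\to v_\infty$ and $R_j/R_i\to1$, we have $n_j/n_i\to1$. Lemma 3.4(a) gives $n_j(T)\sim T/J$ and

$$R_T\sim\sum_jp\sqrt{\epsilon\, n_j(T)\,v_\infty}\sim p\sqrt{v_\infty}\,\sqrt{J\epsilon T}.$$

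Here $p\sqrt{v_*}=\kappa_p$ and $p\sqrt{v^\circ}=\kappa_p^\circ$. Equation (23) gives the formula for $m_T$ in case 1. In both cases $\Lambda_t-v_j\to pv_\infty/2$, so $r_{t+1}\sim\frac12p\sqrt{v_\infty}\sqrt{J\epsilon/t}\sim R_t/(2t)$ at regular times. ∎

## Appendix E. Proof of Nugget Effect

**Proof of Theorem 4.1.** The upper bound (4) follows from Lemma 3.3, since the initial design costs at most $CT_0$. For (5), take a Matérn kernel and $T\ge2T_0$.

*The exploration term.* Fix a closed cube in $X$ that contains no minimizer. The number $n$ of the first $T$ samples in this cube is at most $CR_T$. The cube contains a ball of radius $a=c(n+1)^{-1/d}$ with no samples.

We use the standard bump argument (see [4, 6]). A rescaled smooth bump of height $ca^\nu$, supported in this ball, has norm at most $1$ in every $\mathcal H_\theta$. It therefore belongs to $\mathcal G_t$ for all $t\le T$, so $\sigma_t\ge ca^\nu$ at the center of the ball. By Lemma B.1(a) and the bound $\tau(-z)\ge ce^{-z^2}$ for $z\ge0$,

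$$E_t\ge e^{-D}\quad(T_0\le t<T),\qquad D=C(n+1)^{2\nu/d}\ge1.$$

All the $u_t$ thus lie in at most $CD$ dyadic levels. Apply Lemma B.2 to each level, with $\underline E=e^{-D}$ and $\beta^2\le CD$. This gives

$$T/2\le C\big(\epsilon D^{1+d/2}e^{2D}+D^{1+d/(2\nu)}+D^2\big)\le C\big(\epsilon e^{3D}+D^{d+1}\big).$$

Hence $D\ge c\min\{L,T^{1/(d+1)}\}$. This minimum tends to infinity with $T$, uniformly in $\epsilon$. So for $T\ge T_1$,

$$R_T\ge cn\ge c\min\{L,T^{1/(d+1)}\}^{d/(2\nu)}.\tag{24}$$

*The local term.* The function $h_1$ of Lemma A.1(c) satisfies $h_1^2\le C\Delta$, so $\|h_1\|_t^2\le C(1+R_T/\epsilon)$ for $t\le T$. Lemma B.1(d), applied to $h_1/\|h_1\|_t$, gives $E_t\ge c\epsilon/(\epsilon+R_T)$. Summing over $t$ and using Lemma 3.3,

$$\frac{\epsilon T}{\epsilon+R_T}\le C\big(\sqrt{\epsilon T}+L^{d/(2\nu)}\big).$$

If $\sqrt{\epsilon T}\ge L^{d/(2\nu)}$, then $\epsilon+R_T\ge c\sqrt{\epsilon T}$. Since $\epsilon\le\sqrt{\epsilon T}/\sqrt T$, we get $R_T\ge c\sqrt{\epsilon T}$ for large $T$. Together with (24), this proves (5).

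If $\sqrt{\epsilon T}<L^{d/(2\nu)}$, then (24) alone implies (5). This is immediate when $L\le T^{1/(d+1)}$. When $L>T^{1/(d+1)}$, it holds because $\epsilon T\le eT^2\exp(-T^{1/(d+1)})\le1$ for large $T$. ∎

## References

1. D. R. Jones, M. Schonlau and W. J. Welch. Efficient global optimization of expensive black-box functions. *Journal of Global Optimization* 13:455–492, 1998.
2. J. Wang, H. Wang, N.-Y. Chiang, J. Mueller, T. Hartland and C. G. Petra. Practical efficient global optimization is no-regret. arXiv:2603.25311, 2026. Revised as *On the cumulative regret of efficient global optimization*.
3. E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference* 140:3088–3095, 2010.
4. A. D. Bull. Convergence rates of efficient global optimization algorithms. *Journal of Machine Learning Research* 12:2879–2904, 2011.
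5. E. Vazquez and S. Petit. Preprint, 2026, Theorem 6.3, as stated in [6].
6. Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.
7. S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. *NeurIPS*, 2025. arXiv:2502.19006.
8. N. de Freitas, A. J. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.
9. J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
10. S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.
11. H. Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049, 2026.
12. I. O. Ryzhov. On the convergence rates of expected improvement methods. *Operations Research* 64:1515–1528, 2016.
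13. W. Fan, K. Tan and Y. Wei. Statistical inference under adaptive sampling with LinUCB. Preprint, 2025.
14. H. P. Wynn. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics* 41:1655–1664, 1970.
15. T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation* 34:441–463, 1980.
16. V. Nguyen, S. Gupta, S. Rana, C. Li and S. Venkatesh. Regret for expected improvement over the best-observed value and stopping condition. *ACML*, 2017.
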